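# A Minimax Optimal Sequential Allocation Procedure for Symmetric Agents with Independent Private Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ strategic agents who pick indivisible items in rotation. Utilities are additive, and values are private, nonnegative and independent. Each item has its own value distribution, which is the same for all agents. We prove that in every Bayes–Nash equilibrium the expected utilitarian social welfare is within $(n-1)M/2$ of the optimum, where $M$ is the largest expected contribution of one item to that optimum. In the worst case over the distributions and the number of items, no mechanism without money improves the constant $(n-1)/2$, even if it is designed for the distributions and may select its equilibrium. For two agents this holds for each number of items separately. When $n$ divides the number of items, rotation is the only fixed order of turns that meets the bound.

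## 1 Introduction

When indivisible items must be shared without money, a common solution is to let the agents choose one item at a time. The order of the turns is called a policy, and the alternating policy, or round robin, is $12\ldots n\,12\ldots n\ldots$. Bouveret and Lang [2011] asked which policy gives the highest expected social welfare. Kalinowski, Narodytska and Walsh [2013] proved that the alternating policy does, for two agents with Borda utilities and uniformly random rankings.

Two doubts about the mechanism remain. First, some items are usually known to be more popular than others, and agents then gain by picking insincerely. Strategic picking can reduce welfare, both in theory [Brams and Straffin, 1979] and in course allocation [Budish and Cantillon, 2012]. Second, the best policy might still be a poor mechanism, since a designer is free to use lotteries, quotas or artificial currency.

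We address both doubts for $n$ agents with additive utilities and independent, private, nonnegative values. Items may have arbitrary and different distributions, but the agents are symmetric: each draws her value for a given item from the same distribution. The *loss* is the optimal expected welfare minus the expected welfare achieved. Let $M$ be the largest expected contribution of a single item to the optimum.

- **Every equilibrium of the alternating policy has loss at most $(n-1)M/2$** (Theorem 2). Two agents with values in $[0,1]$ therefore lose at most $1/2$ in total, however many items they share. Sincere picking can lose $\Omega(\sqrt p)$ on $p$ items.
- **No mechanism without money has a better constant** (Theorem 3). This holds even for the best equilibrium of a mechanism tailored to the distributions. The bounds match for every $p$ when $n=2$, and as $p\to\infty$ for every $n$.
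- **No other policy meets the bound** when $n$ divides $p$, up to renaming the agents (Theorem 4).

In the original model of uniformly random rankings, it follows that the alternating policy achieves a fraction $1-\frac{n-1}{2p}$ of the optimum for every nonnegative scoring function (Theorem 5).

Our notion of optimality is a worst case over distributions, whereas Kalinowski et al. compare policies under one distribution. Their strategic result also supposes that the two agents know each other's rankings, whereas our agents know only the distributions.

The proof shows that each agent can secure almost a $1/n$ share of the optimum on her own. Controlling all equilibria through such guarantees is an idea used by Jackson and Sonnenschein [2007], whose quota mechanism depends on the distributions and loses $o(p)$ on $p$ independent copies of one problem. Csóka [2025] lets each agent secure the same share as we do, up to an error $O(\sqrt p\log p)$, when identically distributed items arrive one at a time. In that online setting, Blanchard and Jaillet [2024] construct mechanisms and equilibria whose loss ranges from about constant to $\sqrt p$, depending on the distributions. Our results need all items to be present from the start.

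For round robin itself, Gkatzelis et al. [2023] show that a variant is Bayesian incentive compatible when the prior treats the items symmetrically. Amanatidis et al. [2021] prove that its pure equilibria under complete information are envy-free up to one item. Halpern, Psomas and Zhang [2026] study the welfare of truthful mechanisms with random values. We know of no earlier loss bound that is independent of $p$ and covers all equilibria and all the distributions considered here.

## 2 Notation

There are $n\geqslant2$ agents and $p\geqslant1$ items. Agent $i$ has value $v_{ie}$ for item $e$, and her utility is the sum of the values of her items. A *prior* is a tuple $(F_1,\ldots,F_p)$ of distributions on $[0,\infty)$ with finite means, not all concentrated at $0$. The $np$ values are independent, and $v_{ie}$ has distribution $F_e$. Each agent knows the prior and her own values. We put
$$\mu_e=\mathbf E\max_i v_{ie},\qquad \mathrm{OPT}=\sum_{e=1}^p\mu_e,\qquad M=\max_e\mu_e,$$
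and number the items so that $\mu_1\geqslant\cdots\geqslant\mu_p$. We write $\overline u_i$ for the expected utility of agent $i$, and $\overline{\mathrm{sw}}=\sum_i\overline u_i$ for the expected social welfare. The loss is $\mathrm{OPT}-\overline{\mathrm{sw}}$.

A *mechanism* is any game that ends with a possibly random allocation of some or all of the items, and no payments. Its rules may depend on the prior, but it learns about the values only through the agents' moves. An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed. A strategy *secures* $G$ for an agent if it gives her expected utility at least $G$ however the others play. The others may collude and share randomness, but what they know at the start is independent of her values and her private randomness.

A *policy* $\pi\in\{1,\ldots,n\}^p$ is the mechanism in which agent $\pi_k$ takes one remaining item at step $k$, after seeing the earlier picks. The alternating policy is denoted $\mathrm{Alt}$. Every policy has an equilibrium, because Bayesian games with finitely many actions, bounded payoffs and independent types have one [Milgrom and Weber, 1985]. Here an action is a complete plan of picks. Dividing agent $i$'s utility by $1+\sum_ev_{ie}$ bounds it without changing her best responses.

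Let $Q_e(y)=\inf\{x:F_e(x)\geqslant y\}$. Using private randomness at atoms, an agent can attach to each item a *quantile* $y_e$ so that her value is $Q_e(y_e)$ and the $y_e$ are independent and uniform on $(0,1)$. She is *sincere* if she always takes a most valuable remaining item, breaking ties in favour of the larger quantile.

## 3 Computing the Expected Utility

We fix an agent $i$ and drop her index from her values. For each item define $\beta_e(0)=0$ and
$$\beta_e(y)=\frac1{y^n}\int_0^yQ_e(z)z^{n-1}\,dz=\int_0^1Q_e(sy)s^{n-1}\,ds\qquad(0<y\leqslant1).$$
This function is nonnegative, nondecreasing and continuous on $(0,1]$. The largest of $n$ independent quantiles has density $nz^{n-1}$, so $\beta_e(1)=\mu_e/n$.

We call $b_e=\beta_e(y_e)$ the agent's *bid* for $e$. Her *bidding strategy* is to rank the items by their bids, breaking ties by quantile and then by index, and always to take the highest ranked remaining item.

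The function $\beta_e$ comes from the theory of dissolving a partnership. It is the equilibrium bid in an auction whose winner pays her bid to each of the other partners [Cramton, Gibbons and Klemperer, 1987; McAfee, 1992]. We will see that taking turns has the effect of such an auction for every item at once, with payments that nearly cancel.

**Lemma 1.** *For every item $e$ and every $t\in[0,1]$,*
$$\int_t^1\big(Q_e(y)-(n-1)\beta_e(y)\big)\,dy+t\beta_e(t)=\frac{\mu_e}n.$$

*Proof.* Let $t>0$. The function $y\beta_e(y)=y^{1-n}\int_0^yQ_e(z)z^{n-1}dz$ is absolutely continuous on $[t,1]$. Its derivative is $Q_e(y)-(n-1)\beta_e(y)$ almost everywhere, and its value at $1$ is $\mu_e/n$. This proves the identity for $t>0$. Letting $t\to0$ gives the remaining case. ∎

**Lemma 2.** *Take any policy and any behaviour of the other agents. Suppose agent $i$ uses the bidding strategy, and let $W$ be the set of items she gets. There are random variables $c_e\in[0,\mu_e/n]$ such that*
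$$\overline u_i=\frac{\mathrm{OPT}}n+\mathbf E\Big[(n-1)\sum_{e\in W}b_e-\sum_{e\notin W}c_e\Big].\tag{1}$$
*If $e\notin W$ and $f$ is her last pick before $e$ is taken, then $c_e\leqslant b_f$.*

*Proof.* Fix an item $e$. Condition on the values and randomness of the other agents, and on all of agent $i$'s quantiles except $y_e$. The picks of the others are now a fixed function of the history, and $y_e$ is still uniform.

Consider the *reference play*, in which agent $i$ moves $e$ to the bottom of her ranking. It does not depend on $y_e$. The actual play agrees with it unless and until she takes $e$. There are three cases.

1. She gets $e$ in the reference play. Then she gets $e$ for every $y_e$, and we put $t_e=0$.
2. In the reference play another agent takes $e$ before she has picked anything. Then she never gets $e$, and we put $t_e=1$.
3. In the reference play another agent takes $e$, and $f$ is her last pick before that. Her picks descend in her ranking, so she gets $e$ in the actual play exactly when she ranks $e$ above $f$. Raising $y_e$ can only move $e$ up. Hence there is $t_e\in[0,1]$ such that she gets $e$ if $y_e>t_e$ and does not if $y_e<t_e$.

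Put $c_e=\beta_e(t_e)\in[0,\mu_e/n]$. In the third case $\beta_e(y)\leqslant b_f$ for all $y<t_e$. So $c_e\leqslant b_f$, by continuity if $t_e>0$ and trivially if $t_e=0$. When $e\notin W$, the actual play is the reference play, which proves the last claim.

In every case $t_e$ does not depend on $y_e$. Applying Lemma 1 with $t=t_e$, and then removing the conditioning, we get
$$\mathbf E\Big[\mathbf 1[e\in W]\big(v_e-(n-1)b_e\big)+\mathbf 1[e\notin W]\,c_e\Big]=\frac{\mu_e}n.$$
Summing over $e$ gives (1). ∎

Under the alternating policy, each item an agent takes is followed by at most $n-1$ items that she loses before her next turn. This is exactly the ratio in (1).

**Theorem 1.** *For every prior, the bidding strategy secures for agent $i$ under $\mathrm{Alt}$*
$$\frac1n\sum_{e=i}^p\mu_e\ \geqslant\ \frac{\mathrm{OPT}-(i-1)M}{n}.$$

*Proof.* Consider a pick $f$ of agent $i$. At most $n-1$ items are taken between this pick and her next turn, or the end of the play. By Lemma 2, their terms $c_e$ add up to at most $(n-1)b_f$. At most $i-1$ items are taken before she has picked anything, and each of them has $c_e\leqslant\mu_e/n$. So the expression inside the expectation in (1) is always at least $-\frac1n\sum_{e<i}\mu_e$. ∎

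The proof does not use the utilities of the other agents. An agent whose distributions differ from theirs still has this guarantee, with $\mu_e$ computed from $n$ independent copies of her own value.

**Example 1.** Take two agents and two items. One item is worth $1/2$ to both agents, and the other has a value $v$ uniform on $[0,1]$. The bids are $1/4$ and $v/3$, so agent 1 takes the uncertain item only if $v>3/4$. She expects $19/32$, which exceeds $\mathrm{OPT}/2=7/12$. Sincere picking would give her $5/8$. Thus the bidding strategy need not be a best response. Its role is to bound what a best response achieves.

When the items are identically distributed, (1) can be evaluated exactly. We need this in Section 6. Parts (a) and (b) below are standard; compare Gkatzelis et al. [2023] for (a).

**Proposition 1.** *Suppose $F_1=\cdots=F_p$ and all agents are sincere.*

*(a) This is an equilibrium for every policy.*

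*(b) Let $k_{ij}$ be the number of items left at the $j$th turn of agent $i$, and $Y_{ij}$ the quantile of the item she then takes. There are independent standard exponential variables $Z_{il}$ such that*
$$-\ln Y_{ij}=\sum_{l=1}^j Z_{il}/k_{il}.$$

*(c) Take $\mathrm{Alt}$ with $p\geqslant n$. Let $Y_i$ be the quantile of agent $i$'s final pick, $\rho_i$ the number of steps after it, and $\beta$ the common bid function. Then*
$$\overline u_i=\frac{(p-i+1)M}n+(n-1-\rho_i)\,\mathbf E\beta(Y_i).$$

*Proof.* Condition on the picks so far, and on each sincere agent's quantiles for her own picks. All this says about a sincere agent's remaining quantiles is that they lie below the quantile $Y$ of her latest pick, where $Y=1$ if she has none. By induction on the steps, they are independent and uniform on $(0,Y)$, and independent across agents. With $k$ items left, her next pick is therefore a uniformly random item. Its quantile is $Y\exp(-Z/k)$ for a fresh standard exponential $Z$. This proves (b).

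It also shows that an agent facing sincere opponents sees uniformly random items disappear, whatever she does. Given her values, let $V(R)$ be the most she can expect from a remaining set $R$. Let $e,f\in R$ with $v_e\geqslant v_f$. She can play on $R\setminus\{e\}$ as she would on $R\setminus\{f\}$, with $f$ standing in for $e$. This costs at most $v_e-v_f$. Hence
$$v_e+V(R\setminus\{e\})\geqslant v_f+V(R\setminus\{f\}),$$
and (a) follows by backward induction.

For (c), the bidding strategy now ranks the items by quantile, so it is sincere. In the proof of Lemma 2 we have $c_e=M/n$ in the second case. In the third case $t_e=y_f$, so $c_e=b_f$. All terms inside the expectation in (1) cancel, except those for the first $i-1$ steps and those from her final pick onwards. ∎

**Example 2.** For values uniform on $[0,1]$ we have $\beta(y)=y/(n+1)$ and $M=n/(n+1)$. The $k$th largest of $p$ such values has mean $(p-k+1)/(p+1)$. Multiplying (c) by $p+1$ therefore gives the expected Borda utility under uniformly random rankings:
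$$\frac{p+1}{n+1}\Big(p-i+1+(n-1-\rho_i)\prod_j\frac{k_{ij}}{k_{ij}+1}\Big).$$
Kalinowski et al. [2013] found this value for $n=2$ and for $p\equiv i-1\pmod n$. For $n=2$ and $p=6$ it gives $14$ and about $12.4$, as in their table.

## 4 Strategic Behaviour

We can now bound the loss of every equilibrium without computing any of them.

**Theorem 2.** *For every $n$, $p$ and prior, every equilibrium of $\mathrm{Alt}$ satisfies*
$$\mathrm{OPT}-\overline{\mathrm{sw}}\ \leqslant\sum_{e=1}^{\min(p,n-1)}\Big(1-\frac en\Big)\mu_e\ \leqslant\ \frac{n-1}2M.$$

*Proof.* Each agent could switch to the bidding strategy, so her equilibrium utility is at least her guarantee in Theorem 1. Add these guarantees. For $e<n$, the term $\mu_e/n$ is missing from exactly $n-e$ of them. For $e\geqslant n$, it is missing from none. ∎

The argument uses one deviation per agent, and that deviation is a fixed ranking. So the theorem also holds when the agents submit rankings in advance. If each agent is only within $\varepsilon$ of a best response, the bound grows by $n\varepsilon$. Values may also be correlated through a state that all agents observe, such as the quality of each item, provided they form a prior given that state. The theorem then applies state by state.

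One might expect strategic play to be at best harmless. In fact, every equilibrium can be much better than sincere play.

**Proposition 2.** *For two agents and arbitrarily large $p$, there are priors on $[0,1]$ for which sincere play under $\mathrm{Alt}$ has loss $\Omega(\sqrt p)$. By Theorem 2, every equilibrium has loss at most $1/2$.*

The proof is in Appendix A. One agent may by chance run out of highly valued items about $\sqrt p$ turns before the other. She then takes all the moderately valued items, including those her opponent values more.

## 5 Comparison with Other Mechanisms

The alternating policy ignores the prior, and Theorem 2 concerns its worst equilibrium. We now allow a competing mechanism to use the prior and to choose its best equilibrium. Define
$$L(n,p)=p-\frac{p^2}n\Big(1-\Big(1-\frac1p\Big)^n\Big).$$
We have $L(2,p)=1/2$ for every $p$. Bounding $1-(1-1/p)^n$ from above by three terms of inclusion–exclusion gives
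$$L(n,p)\geqslant\frac{n-1}2-\frac{(n-1)(n-2)}{6p}.\tag{2}$$

**Theorem 3.** *For every $n$, $p$ and $\varepsilon>0$, there is a prior with finite support and identically distributed items for which every equilibrium of every mechanism has loss at least $(L(n,p)-\varepsilon)M$.*

*Proof.* We use the familiar fact that, without money, an agent cannot credibly report the scale of her values. Let $K$ be a large integer and $\delta=K^{-2}$. Let every value be distributed as $X$, which is uniform on $\{1,\delta,\ldots,\delta^{K-1}\}$. Then
$$\frac1K\leqslant\mathbf EX\leqslant\frac1K+\delta,\qquad 1-\Big(1-\frac1K\Big)^n\leqslant M\leqslant n\,\mathbf EX.$$
So $M/\mathbf EX\to n$ as $K\to\infty$.

Say that a value vector $v$ *favours* $e$ if $v_e>v_f$ for all $f\ne e$. In that case $v_f\leqslant\delta v_e$ for all $f\neq e$. The probability $q$ of favouring a given item tends to $1/p$, since ties have probability at most $\binom p2/K$.

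Fix a mechanism and an equilibrium. Let $x_{ie}(v)$ be the probability that agent $i$ gets $e$ when her value vector is $v$. She is free to behave as if it were any other vector $v'$ in the support. As the agents are independent,
$$\sum_fv_fx_{if}(v)\geqslant\sum_fv_fx_{if}(v').\tag{3}$$
If $v$ favours $e$, the left side is at most $v_e(x_{ie}(v)+p\delta)$, and the right side is at least $v_ex_{ie}(v')$. Let $a_{ie}$ be the minimum of $x_{ie}(v)$ over the vectors favouring $e$. It follows that $x_{ie}(v')\leqslant a_{ie}+p\delta$ for every $v'$. Therefore
$$\overline{\mathrm{sw}}\leqslant\mathbf EX\cdot\sum_{i,e}(a_{ie}+p\delta).$$

For a fixed item $e$, the $n$ events "agent $i$ favours $e$ and gets it" are disjoint. Each requires that somebody favours $e$. Hence $q\sum_ia_{ie}\leqslant1-(1-q)^n$, and
$$\frac{\overline{\mathrm{sw}}}M\leqslant\frac{\mathbf EX}M\Big(p\,\frac{1-(1-q)^n}q+np^2\delta\Big).$$
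The right side does not depend on the mechanism, and it tends to $p-L(n,p)$. Since $\mathrm{OPT}=pM$, a large $K$ gives the result. ∎

Together, Theorems 2 and 3 determine the worst-case cost of doing without money. Let $A(n,p)$ be the supremum of $(\mathrm{OPT}-\overline{\mathrm{sw}})/M$ over all priors and all equilibria of $\mathrm{Alt}$. Let $B(n,p)$ be the supremum over priors of the infimum of this ratio over all mechanisms and their equilibria.

**Corollary 1.** *We have $L(n,p)\leqslant B(n,p)\leqslant A(n,p)\leqslant(n-1)/2$. In particular, $A(2,p)=B(2,p)=1/2$ for every $p$. By (2), for every $n$,*
$$\sup_pA(n,p)=\sup_pB(n,p)=\lim_{p\to\infty}B(n,p)=\frac{n-1}2.$$

For $n\geqslant3$ and a fixed $p$, this leaves a gap of $O(n^2/p)$. If mechanisms are compared by what agents can secure, there is no gap once $p\geqslant n-1$.

**Proposition 3.** *For $p\geqslant n-1$ and $\varepsilon>0$, there is a prior with the following property. In any mechanism in which each agent $i$ can secure $G_i$,*
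$$\sum_iG_i\leqslant\mathrm{OPT}-\Big(\frac{n-1}2-\varepsilon\Big)M.$$

*Proof.* Let each value be $1$ with a small probability $\eta$, and $0$ otherwise. Then $M=n\eta+O(\eta^2)$. Throughout, the implied constants depend only on $n$ and $p$. Say that an agent *targets* $e$ if she behaves as her securing strategy prescribes when $e$ is her only item of value $1$.

Against agent $i$, let the others target $n-1$ distinct items, assigned uniformly at random. Let $z_{ij}$ be the probability that $i$ gets the target of $j$ if she also targets it. Value vectors with two or more ones contribute $O(\eta^2)$ to her utility. Hence
$$G_i\leqslant\eta\Big(p-n+1+\sum_{j\ne i}z_{ij}\Big)+O(\eta^2).$$
Both $z_{ij}$ and $z_{ji}$ refer to the same experiment: $i$ and $j$ share a random target, and the remaining agents have distinct other targets. So $z_{ij}+z_{ji}\leqslant1$. Summing over $i$ gives
$$\sum_iG_i\leqslant n\eta\Big(p-\frac{n-1}2\Big)+O(\eta^2).$$
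As $\mathrm{OPT}=pM$, a small $\eta$ gives the result. ∎

These two proofs use very skewed priors. For values in $[0,1]$, Theorem 2 bounds the absolute loss by $(n-1)/2$, and this has the right order too.

**Proposition 4.** *Let $m=\lfloor n/5\rfloor\geqslant1$ and $p\geqslant m$. There is a prior on $[0,1]$ for which every equilibrium of every mechanism has loss at least $m/3$.*

*Proof.* Let $m$ items have value $1$ with probability $1/n$, and $1/100$ otherwise. Let the other items be worthless. Then $\mathrm{OPT}\geqslant m(1-(1-1/n)^n)\geqslant0.63m$.

Call an agent *low* if she has no value $1$. This has probability $q\geqslant4/5$. Let $a_i$ be the expected number of the $m$ items that agent $i$ gets when she is low. Then $q\sum_ia_i\leqslant m$. By (3), she expects at most $a_i$ of these items whatever her values. Thus
$$\overline{\mathrm{sw}}\leqslant\frac m{100}+(1-q)\sum_ia_i\leqslant0.26m.\qquad∎$$

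Our model assumes independence across items and symmetry between agents. Appendix B shows that if either is dropped, no mechanism has a loss bounded independently of $p$, even with bounded values.

## 6 Optimality of the Alternating Policy

We next ask whether other policies, such as reversing the order after each round, share the bound of Theorem 2. We name the agents in the order of their first turns, with any agents who have no turn last. Round $r$ consists of steps $(r-1)n+1,\ldots,rn$.

**Theorem 4.** *Suppose a policy $\pi$ differs from $\mathrm{Alt}$ in one of the first $\lfloor p/n\rfloor$ rounds. Then for some prior, $\pi$ has an equilibrium with loss greater than $(n-1)M/2$. In particular, when $n$ divides $p$, $\mathrm{Alt}$ is the only policy with loss at most $(n-1)M/2$ for all priors and equilibria.*

*Proof.* Let each value be $1$ with probability $\eta$, and $0$ otherwise. We compare the sincere equilibria of the two policies as $\eta\to0$, with $n$ and $p$ fixed. By Proposition 1(b), the expected value of agent $i$'s $j$th pick is
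$$\mathbf P(Y_{ij}>1-\eta)=\mathbf P\Big(\sum_{l\leqslant j}\frac{Z_{il}}{k_{il}}<-\ln(1-\eta)\Big)=\frac{k_{i1}\cdots k_{ij}}{j!}\eta^j+O(\eta^{j+1}).\tag{4}$$

Let $r\leqslant\lfloor p/n\rfloor$ be the first round in which the policies differ. Each agent's first $r-1$ picks have the same expected values under both. Put $w_i=k_{i1}\cdots k_{i,r-1}$. For $r=1$ all $w_i$ equal $1$, and for $r\geqslant2$ we have $w_1>\cdots>w_n>0$.

Let $\kappa_i$ be the number of items left at agent $i$'s $r$th turn under $\pi$, or $0$ if she has no such turn. Under $\mathrm{Alt}$ this number is $\kappa_i^*=p-(r-1)n-i+1\geqslant1$. By (4),
$$\overline{\mathrm{sw}}(\mathrm{Alt})-\overline{\mathrm{sw}}(\pi)=\frac{\eta^r}{r!}\sum_iw_i(\kappa_i^*-\kappa_i)+O(\eta^{r+1}).\tag{5}$$

The nonzero $\kappa_i$ are distinct integers no larger than $\kappa_1^*$. So the $i$th largest entry of $\kappa$ is at most $\kappa_i^*$. By the rearrangement inequality, the sum in (5) is nonnegative, and it can vanish only if $\kappa$ is a permutation of $\kappa^*$. That permutation must then be the identity: for $r\geqslant2$ because the $w_i$ strictly decrease, and for $r=1$ because of how the agents are named. As the policies differ in round $r$, the sum is positive.

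Finally, $\beta(y)=0$ for $y\leqslant1-\eta$, and $\beta\leqslant M/n\leqslant\eta$ everywhere. Under $\mathrm{Alt}$ each agent has at least $r$ turns, so (4) gives
$$\mathbf E\beta(Y_i)\leqslant\eta\,\mathbf P(Y_{ir}>1-\eta)=O(\eta^{r+1}).$$
By Proposition 1(c),
$$\overline{\mathrm{sw}}(\mathrm{Alt})=\mathrm{OPT}-\frac{n-1}2M+O(\eta^{r+1}).$$
Together with (5), this proves the theorem for small $\eta$. ∎

**Example 3.** For $\pi=1221$ we have $r=2$, $w=(4,3)$, $\kappa^*=(2,1)$ and $\kappa=(1,2)$. The loss is $M/2+\eta^2/2+O(\eta^3)$.

## 7 Scoring Functions

In the model of Bouveret and Lang [2011], each agent ranks the items, and the item in position $k$ has utility $g(k)$, where $g(1)\geqslant\cdots\geqslant g(p)\geqslant0$. An agent's values are then dependent, so Theorem 2 does not apply directly. We continue to suppose that rankings are private, and write $\mathrm{OPT}$ for the expected welfare of the best allocation.

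For Borda utilities, uniform rankings and fixed $n$, Kalinowski et al. [2013] showed that sincere play under $\mathrm{Alt}$ achieves a fraction $1-O(1/p)$ of the optimum. The next result covers every scoring function and every equilibrium, with an explicit constant.

**Theorem 5.** *Suppose the rankings are independent and uniformly random. For every $n$, $p$ and nonnegative nonincreasing $g$, sincere picking under $\mathrm{Alt}$ secures $\frac{p-i+1}{np}\mathrm{OPT}$ for agent $i$. Hence sincere play and every equilibrium satisfy*
$$\overline{\mathrm{sw}}\geqslant\Big(1-\frac{n-1}{2p}\Big)\mathrm{OPT}.$$

*Proof.* Fix the behaviour of the others. Let $a_k$ be the probability that a sincere agent $i$ gets the item she ranks $k$th.

We first show that $a_k\geqslant a_{k+1}$. Exchanging positions $k$ and $k+1$ is a bijection on her rankings. Suppose she gets the item $f$ in position $k+1$ before the exchange. The two plays agree until she first takes one of the two exchanged items. At that moment $f$ is still available, so after the exchange she takes $f$, now in position $k$.

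Next let $F$ be the distribution of $g(K)$, for $K$ uniform on $\{1,\ldots,p\}$. The prior $(F,\ldots,F)$ has $\mu_e=\mathrm{OPT}/p$ for each item. Under this prior, the agent's ranking by quantiles is uniform and independent of her sorted values $V_1\geqslant\cdots\geqslant V_p$. Her bidding strategy follows that ranking. So Theorem 1 gives
$$\sum_ka_k\,\mathbf EV_k\geqslant\frac{p-i+1}{np}\mathrm{OPT}.$$

For each $m$, writing $x^+=\max(x,0)$,
$$\sum_{k\leqslant m}\mathbf EV_k\leqslant mg(m)+\sum_{k=1}^p\mathbf E(V_k-g(m))^+=mg(m)+\sum_{k=1}^p(g(k)-g(m))^+=\sum_{k\leqslant m}g(k).$$
The $a_k$ are nonnegative and nonincreasing, so summation by parts gives $\sum_ka_kg(k)\geqslant\sum_ka_k\mathbf EV_k$. This proves the guarantee. Adding the guarantees proves the welfare bound. ∎

A weaker bound holds when some items tend to be ranked above others. In a *random utility model*, agent $i$ ranks the items by decreasing $X_{ie}$. The $X_{ie}$ are independent, with continuous distributions that depend only on $e$. The Plackett–Luce and Thurstone models are examples.

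**Proposition 5.** *For every random utility model and every nonincreasing $g$ with values in $[0,1]$, every equilibrium of $\mathrm{Alt}$ has loss at most $(n-1)/2+n\sqrt p$.*

*Proof.* For $1\leqslant k<p$, choose $\tau_k$ with $\sum_e\mathbf P(X_{ie}>\tau_k)=k$. The auxiliary values
$$v_{ie}=g(p)+\sum_{k<p}\big(g(k)-g(k+1)\big)\,\mathbf 1[X_{ie}>\tau_k]$$
are independent, lie in $[0,1]$, and have distributions depending only on $e$. The true utility $w_{ie}$ is the same expression with the event $X_{ie}>\tau_k$ replaced by "$e$ is among her top $k$ items".

For each $k$, these two sets of items are nested. The size of the first has mean $k$ and variance at most $p/4$, and the second has size $k$. So they differ in at most $\sqrt p/2$ items on average. Hence
$$\mathbf E\sum_e|w_{ie}-v_{ie}|\leqslant\frac{\sqrt p}2\quad\text{for each agent }i.$$

An agent can sample her $X_{ie}$ conditionally on her ranking, and then use the bidding strategy for $v$. Passing from $v$ to $w$ lowers each guarantee of Theorem 1 by at most $\sqrt p/2$. It raises the optimum by at most $n\sqrt p/2$. ∎

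## 8 Conclusions

For symmetric agents with additive utilities and independent, private, nonnegative values, every equilibrium of the alternating policy loses at most $(n-1)/2$ times the expected contribution of the most valuable item. No mechanism without money has a smaller constant in the worst case over priors and numbers of items. When the items divide evenly among the agents, no other policy has the same constant. By this measure, a designer gains nothing from knowing the prior, using lotteries or selecting the equilibrium.

Several questions are left open. What is the exact value of $B(n,p)$ for $n\geqslant3$ and a given $p$? How large is the expected loss in subgame perfect equilibrium when three or more agents know each other's values? Is there a counterpart of the bidding strategy for utilities that are not additive?

## References

- G. Amanatidis, G. Birmpas, F. Fusco, P. Lazos, S. Leonardi and R. Reiffenhäuser. Allocating indivisible goods to strategic agents: pure Nash equilibria and fairness. arXiv:2109.08644, 2021.
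- M. Blanchard and P. Jaillet. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066, 2024.
- S. Bouveret and J. Lang. A general elicitation-free protocol for allocating indivisible goods. In *Proc. IJCAI*, pages 73–78, 2011.
- S. J. Brams and P. D. Straffin. Prisoners' dilemma and professional sports drafts. *American Mathematical Monthly*, 86(2):80–88, 1979.
- E. Budish and E. Cantillon. The multi-unit assignment problem: theory and evidence from course allocation at Harvard. *American Economic Review*, 102(5):2237–2271, 2012.
- P. Cramton, R. Gibbons and P. Klemperer. Dissolving a partnership efficiently. *Econometrica*, 55(3):615–632, 1987.
- E. Csóka. Prior-free collusion-proof dynamic mechanisms. arXiv:2511.15727, 2025.
- V. Gkatzelis, A. Psomas, X. Tan and P. Verma. Getting more by knowing less: Bayesian incentive compatible mechanisms for fair division. arXiv:2306.02040, 2023.
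- D. Halpern, A. Psomas and S. Zhang. Truthful fair division under stochastic valuations. arXiv:2602.12359, 2026.
- M. O. Jackson and H. F. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 75(1):241–257, 2007.
- T. Kalinowski, N. Narodytska and T. Walsh. A social welfare optimal sequential allocation procedure. In *Proc. IJCAI*, 2013. arXiv:1304.5892.
- R. P. McAfee. Amicable divorce: dissolving a partnership with simple mechanisms. *Journal of Economic Theory*, 56(2):266–293, 1992.
- P. R. Milgrom and R. J. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10(4):619–632, 1985.

## Appendix

### A Proof of Proposition 2

Let $p=8m^2+m$. There are $8m^2$ *binary* items, each worth $0$ or $1$ with equal probability. There are also $m$ *middle* items, each worth $1/3$ or $2/3$ with equal probability.

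Consider an auxiliary sincere play of $\mathrm{Alt}$ on the binary items alone, and let $Y_{ij}$ be as in Proposition 1(b). For $3m^2\leqslant j\leqslant3m^2+m$,
$$-\ln Y_{ij}=\sum_{l=1}^j\frac{Z_{il}}{8m^2-2l+3-i}.$$
This sum has $\Theta(m^2)$ independent terms, with coefficients $\Theta(m^{-2})$. Its mean is $\ln2+O(1/m)$, and its standard deviation is $\Theta(1/m)$. By Lyapunov's central limit theorem, each of the events
$$Y_{1,3m^2}<\tfrac12\qquad\text{and}\qquad Y_{2,3m^2+m}>\tfrac12$$
has probability bounded away from $0$ as $m\to\infty$. They are independent, so the same is true of their intersection.

Suppose both occur. Let agent 1's first auxiliary pick of value $0$ be her $j$th, so that $j\leqslant3m^2$. Before that turn, every pick has value $1$ to its picker. The real play therefore agrees with the auxiliary play up to that turn. At that point agent 1 has no item of value $1$ left, while agent 2 has at least $3m^2+m-(j-1)>m$. In the real play, agent 1 now takes all $m$ middle items while agent 2 continues to take binary ones.

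The two events are independent of the values of the middle items. Given them, each middle item $e$ contributes $\mathbf E(v_{2e}-v_{1e})^+=1/12$ to the loss. No item ever contributes a negative amount. So the loss is $\Omega(m)=\Omega(\sqrt p)$. ∎

### B The Assumptions on the Prior

Both examples below have two independent agents and values in $[1,3]$. Blanchard and Jaillet [2024] prove a bound like the second for items arriving online.

**Proposition 6.** *(a) If an agent's values may be dependent across items, there are symmetric agents for which every equilibrium of every mechanism has loss at least $p/4$.*

*(b) If all values are independent but the agents may have different distributions, there are distributions for which every equilibrium of every mechanism has loss $\Omega(\sqrt p)$.*

*Proof.* For (a), let each agent value all items at $1$ or all items at $2$, with equal probability. By (3), she expects the same number of items in both cases. Hence $\overline{\mathrm{sw}}\leqslant3p/2$, while $\mathrm{OPT}=7p/4$.

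For (b), let agent 2 value every item at $2$. Let agent 1 have independent values $1$ or $3$ with equal probability. For her value vector $v$, let $k(v)$ be the number of entries equal to $3$, and $x_e(v)$ the probability that she gets $e$. Her expected utility given $v$ is $U(v)=\sum_ev_ex_e(v)$. The loss given $v$ is at least
$$\ell(v)=\sum_{e:\,v_e=3}(1-x_e(v))+\sum_{e:\,v_e=1}x_e(v).$$
Put $D(v)=3k(v)-U(v)$. Then $|D(v)|\leqslant3\ell(v)$.

Suppose $v'$ arises from $v$ by raising one entry from $1$ to $3$. By (3) we have $U(v)\geqslant U(v')-2$, so $D(v')\geqslant D(v)+1$. Let $d(k)$ be the mean of $D(v)$ over vectors with $k(v)=k$. Raising a uniformly random low entry shows that $d(k+1)\geqslant d(k)+1$. For independent binomial variables $k,k'$ with parameters $p$ and $1/2$, it follows that
$$\mathbf E|k-k'|\leqslant\mathbf E|d(k)-d(k')|\leqslant2\,\mathbf E|D(v)|\leqslant6\,\mathbf E\ell(v).$$
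The left side is $\Omega(\sqrt p)$. ∎
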